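\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}

\title{Contraction of switched Carath\'eodory systems in multiple norms:\\ a proof without the variational equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, an elementary proof is given of the criterion of Lu and di Bernardo for incremental exponential stability of switched systems. The criterion concerns a vector field with continuous Jacobian on a forward-invariant, $\kappa$-reachable set. It asks that a bound on the measure of the Jacobian in uniformly equivalent time-varying norms, together with the logarithms of the jumps of these norms, be negative on average. The proof compares two nearby trajectories with one scalar barrier and then applies the triangle inequality along a curve. It needs no theorem on dependence upon initial data, no Coppel or Gronwall inequality, and no iteration over switching intervals. The original rate and constant are recovered. The original clause on uniformity in the initial time is shown to hold exactly when short transients are uniformly controlled, and an example shows that this is not automatic.
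\end{abstract}

\section{Introduction}

Many results on observers, entrainment and network synchronisation rest on incremental stability, that is, on the convergence of any two trajectories towards each other \citep{Angeli,LS,RDS}. Contraction theory, which goes back to \citet{Lewis}, certifies this property through a bound on the Jacobian of the vector field. \citet{DLR} treated switched Carath\'eodory systems using the matrix measure of a single norm. \citet{LD} allowed the norm to vary and to jump. Their main result, Theorem~1, gives incremental exponential asymptotic stability ($\delta$EAS) under an averaged condition, on sets that need not be convex.

The only proof of that theorem known to us is the original one, which follows \citet{RDS}. The flow is differentiated with respect to the initial state. The resulting variational equation is estimated by an extension of the inequality of \citet{Coppel} to time-varying norms. This estimate is iterated over the switching intervals and then integrated along a curve. Later criteria with mode-dependent metrics also pass through the variational system \citep{Yin,Baum}. For a fixed norm on a convex set there is a more direct route, which is to subtract two trajectories \citep[see e.g.][]{DJB}. Its limitation is that it uses the Jacobian bound on the whole segment between them, and this segment may leave a nonconvex set.

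The aim of this paper is to show that subtracting trajectories is enough in the general case too. For two \emph{nearby} trajectories, only the Jacobian along one of them matters, and the inequality to be proved itself keeps them nearby. Hence it suffices to examine the first instant at which that inequality could fail. This one argument replaces the differentiability theorem, the extended Coppel inequality and the iteration. The triangle inequality then removes the restriction to nearby initial states.

The techniques are classical, and only their use for this theorem is claimed here. First-crossing arguments are standard for differential inequalities \citep{Walter}, and absorbing a Taylor remainder in the rate is the idea of Lyapunov's first approximation. We handle a measurable rate by a semicontinuous majorant, as in the proof of the fundamental theorem of calculus in \citet[Theorem~7.21]{Rudin}. Passing from pointwise to global Lipschitz bounds along curves is familiar in metric fixed point theory \citep{HK,CJ}, and a related step for flows appears in \citet[Lemma~2]{Stiefenhofer}.

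We prove the stability assertion and the rate of the original theorem, with its tacit regularity assumptions written out. We also prove its estimate that is uniform in the initial time after a waiting time $T_0$. The further inference that the system is uniformly stable, including during the waiting time, is false in general (Example~\ref{ex}). We give the exact condition under which it holds, and verify that condition for staircase switching with rates bounded below. All references to \citet{LD} are to the arXiv version.

\section{Preliminaries}

We consider, for $t\ge0$, the switched system
\begin{equation}\label{sys}
\dot x=f(x,r(t)),\qquad x\in C\subset\R^n ,
\end{equation}
where the real-valued signal $r$ is piecewise continuous (PWC). We only use that $r$ is right-continuous and locally bounded. We make the following hypothesis.
\begin{itemize}
\item[$\mathcal H_1$:] $f$ is differentiable in $x$, and both $f$ and $J=\partial f/\partial x$ are continuous in $(x,r)$ for $x\in C$.
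\end{itemize}
This is how we read ``continuously differentiable'' in \citet{LD}, whose proof treats the Jacobian along a trajectory as a PWC function of time. Their additional bound $|f|\le m(t)$ will not be used. The solution of \eqref{sys} with $x(t_0)=x_0$ is denoted by $\phi(t;t_0,x_0)$. Since $r$ is right-continuous, the integral form of \eqref{sys} shows that a solution has right derivative $f(x(t),r(t))$ at \emph{every} $t$.

A function is of class $\mathcal K$ if it is continuous, strictly increasing and zero at zero. A continuous function $b(\rho,T)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $\rho$ and decreases to zero as $T\to\infty$. It is of class $\mathcal{EKL}$ if this decay is exponential.

\begin{definition}\label{stab}
System \eqref{sys} is $\delta$EAS in $C$ if, in some fixed norm, for each $t_0\ge0$ there is $b$ of class $\mathcal{EKL}$ such that
\[
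|\phi(t;t_0,x_0)-\phi(t;t_0,y_0)|\le b(|x_0-y_0|,t-t_0)\qquad(x_0,y_0\in C,\ t\ge t_0).
\]
It is uniformly so ($\delta$UEAS) if one function $b$ serves for all $t_0$.
\end{definition}

\begin{definition}[\citealp{RDS}]\label{reach}
The set $C$ is $\kappa$-reachable in a norm $|\cdot|$ if any $x_0,y_0\in C$ are joined by a $C^1$ curve $\gamma:[0,1]\to C$ with $|\gamma'(s)|\le\kappa|x_0-y_0|$ for all $s$.
\end{definition}

Beyond calculus we use one fact, the Vitali--Carath\'eodory theorem \citep[Theorem~2.25]{Rudin}: \emph{if $\alpha$ is real-valued and integrable on a compact interval and $\eta>0$, there is a lower semicontinuous function $a$, with values in $(-\infty,+\infty]$, such that $a>\alpha$ everywhere and $\int a<\int\alpha+\eta$.} (Strictness is obtained by adding a small constant.) In particular, each point $\tau$ has a neighbourhood on which $a>\alpha(\tau)$.

\section{General contraction analysis by comparison of nearby trajectories}

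Let $|\cdot|_{\chi(t)}$, abbreviated to $|\cdot|_t$, be a time-dependent norm on $\R^n$, and put $|x|_{t-}=\limsup_{s\uparrow t}|x|_s$.

\begin{definition}[\citealp{LD}]\label{measure}
The switched matrix measure of $A\in\R^{n\times n}$ is
\[
\nu_t(A)=\limsup_{h\downarrow0}\ \sup_{|x|_t=1}\frac{|(I_n+hA)x|_{t+h}-1}{h}.
\]
\end{definition}

Let $\tilde t_1<\tilde t_2<\cdots$ be the switching instants of the norm, finitely many in each bounded interval. We assume the following.
\begin{itemize}
\item[$\mathcal H_2$:] There is $D$ such that $|x|_t\le D|x|_s$ for all $x,s,t$. For each $x$, the function $t\mapsto|x|_t$ is right-continuous, and $|x|_t\le|x|_{t-}$ at every $t>0$ other than the $\tilde t_j$.
\item[$\mathcal H_3$:] $C$ is forward-invariant for \eqref{sys} and is $\kappa$-reachable in the norm $|\cdot|_{t_0}$.
\end{itemize}
The last part of $\mathcal H_2$ says that every upward jump of the norm is listed among the $\tilde t_j$. This is tacit in \citet{LD} and cannot be omitted (Remark~\ref{jumps}). Their right-regularity assumption is not needed. Changing $t_0$ in $\mathcal H_3$ costs at most a factor $D^2$ in $\kappa$, so when several initial times are compared we use one $\kappa$ for all of them.

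Given a locally integrable real function $\alpha$ and constants $\beta_j>0$, write
\[
\Lambda(t_0,t)=\int_{t_0}^t\alpha(s)\,ds+\sum_{t_0<\tilde t_j\le t}\log\beta_j .
\]

\begin{theorem}\label{main}
Suppose that $r$ is PWC, that $\mathcal H_{1,2,3}$ hold, and that
\begin{align}
\nu_t\big(J(x,r(t))\big)&\le\alpha(t)&&\text{for all }x\in C,\ t\notin\{\tilde t_j\},\label{flow}\\
|\cdot|_{\tilde t_j}&\le\beta_j|\cdot|_{\tilde t_j-}&&\text{for all }j.\label{jump}
\end{align}
Then, for all $x_0,y_0\in C$ and $t\ge t_0$, the difference $z(t)=\phi(t;t_0,y_0)-\phi(t;t_0,x_0)$ satisfies
\begin{equation}\label{est}
|z(t)|_t\le\kappa\,e^{\Lambda(t_0,t)}|z(t_0)|_{t_0}.
\end{equation}
Moreover, for constants $c,T_0>0$, consider the condition
\begin{equation}\label{avg}
\frac1T\Big[\int_{t_0}^{t_0+T}\alpha(s)\,ds+\sum_{t_0<\tilde t_j<t_0+T}\log\beta_j\Big]<-c\qquad\text{for all }T>T_0 .
\end{equation}
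\begin{itemize}
\item[(i)] If \eqref{avg} holds for some $t_0$, then \eqref{sys} is $\delta$EAS in $C$ with rate $O(e^{-c(t-t_0)})$, and
\begin{equation}\label{rate}
|z(t)|_{t_0}\le D\kappa\,e^{-c(t-t_0)}|z(t_0)|_{t_0}\qquad(t\ge t_0+T_0).
\end{equation}
\item[(ii)] If \eqref{avg} holds for all $t_0$ with the same $c$ and $T_0$, then so does \eqref{rate}. In this case \eqref{sys} is $\delta$UEAS in $C$ if and only if there is $\omega$ of class $\mathcal K$, independent of $t_0,x_0,y_0$, with
\begin{equation}\label{short}
|z(t)|_0\le\omega(|z(t_0)|_0)\qquad(t_0\le t\le t_0+T_0).
\end{equation}
In particular, it is $\delta$UEAS if $\sup\{\Lambda(t_0,t):0\le t_0\le t\le t_0+T_0\}<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an interval $\I=[t_0,t^*]$ and a number $M>e^{\Lambda(t_0,t^*)}$, and let $\Phi=\phi(t^*;t_0,\cdot)$. Choose a lower semicontinuous $a>\alpha$ on $\I$ and $\eps>0$ such that the function
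\[
E(t)=(1+\eps)\exp\Big(\int_{t_0}^t(a(s)+2\eps)\,ds\Big)\prod_{t_0<\tilde t_j\le t}(\beta_j+\eps)
\]
satisfies $E(t^*)\le M$. Note that $E$ is positive, bounded and right-continuous.

\medskip\noindent\emph{Step 1: nearby initial states.} We show that, for each $x_0\in C$,
\begin{equation}\label{local}
|\Phi(y_0)-\Phi(x_0)|_{t^*}\le M|y_0-x_0|_{t_0}\quad\text{for all $y_0\in C$ close enough to $x_0$.}
\end{equation}
Let $x(t)=\phi(t;t_0,x_0)$ and $A(t)=J(x(t),r(t))$. There is $\delta>0$ such that, for $t\in\I$ and $y\in C$ with $|y-x(t)|_t\le\delta$,
\begin{equation}\label{taylor}
\big|f(y,r(t))-f(x(t),r(t))-A(t)(y-x(t))\big|_t\le\frac{\eps}{D}\,|y-x(t)|_t .
\end{equation}
Indeed, the vector on the left is $\int_0^1[J(\gamma(s),r(t))-A(t)]\gamma'(s)\,ds$, where $\gamma$ joins $x(t)$ to $y$ in $C$ and $|\gamma'|_t\le D^2\kappa|y-x(t)|_t$. The bracket tends to zero uniformly as $\delta\to0$, because $J$ is continuous and the pairs $(x(t),r(t))$ lie in a compact subset of $C\times\R$.

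Take $y_0\ne x_0$ so close to $x_0$ that the barrier $B(t)=|y_0-x_0|_{t_0}E(t)$ is at most $\delta$ on $\I$, and put $v(t)=|z(t)|_t$. We claim that $v\le B$ on $\I$, which gives \eqref{local}. Suppose not, and let
\[
\tau=\inf\{t\in\I: v(t)>B(t)\}.
\]
By $\mathcal H_2$ and the continuity of $z$, the function $v$ is right-continuous and, if $\tau>t_0$,
\[
|z(\tau)|_{\tau-}=\limsup_{t\uparrow\tau}v(t)\le B(\tau-).
\]

If $\tau=t_0$, then $v(\tau)<B(\tau)$ because $E(t_0)>1$. If $\tau=\tilde t_j>t_0$, then \eqref{jump} gives $v(\tau)\le\beta_jB(\tau-)<B(\tau)$. In both cases right-continuity contradicts the definition of $\tau$.

At any other $\tau$, hypothesis $\mathcal H_2$ gives $v(\tau)\le B(\tau-)=B(\tau)\le\delta$. Hence $\tau<t^*$, and \eqref{taylor} applies at $\tau$. As $h\downarrow0$,
\[
z(\tau+h)=(I_n+hA(\tau))z(\tau)+hR+o(h),\qquad |R|_{\tau+h}\le D|R|_\tau\le\eps\,v(\tau).
\]
Definition~\ref{measure} and \eqref{flow} therefore yield
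\[
v(\tau+h)\le\big(1+h\alpha(\tau)+h\eps\big)B(\tau)+o(h).
\]
On the other hand, $a>\alpha(\tau)$ near $\tau$, so for small $h>0$
\[
B(\tau+h)\ge\big(1+h\alpha(\tau)+2h\eps\big)B(\tau).
\]
Since $B(\tau)>0$, we obtain $v(\tau+h)\le B(\tau+h)$ for all small $h\ge0$, again a contradiction. This proves \eqref{local}.

\medskip\noindent\emph{Step 2: arbitrary initial states.} Join $x_0$ to $y_0$ by a curve $\gamma$ in $C$ with $|\gamma'|_{t_0}\le\ell=\kappa|y_0-x_0|_{t_0}$. By \eqref{local}, $\Phi$ is continuous on $C$, so there is a largest $\sigma\in[0,1]$ such that
\[
|\Phi(\gamma(\sigma))-\Phi(x_0)|_{t^*}\le M\ell\sigma .
\]
If $\sigma<1$, then \eqref{local} at the point $\gamma(\sigma)$ gives $|\Phi(\gamma(s))-\Phi(\gamma(\sigma))|_{t^*}\le M\ell(s-\sigma)$ for $s$ slightly larger than $\sigma$. Adding the two inequalities contradicts maximality. Hence $\sigma=1$, and letting $M\downarrow e^{\Lambda(t_0,t^*)}$ proves \eqref{est}.

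\medskip\noindent\emph{Step 3: the stability statements.} Taking limits from the right in \eqref{avg} gives
\begin{equation}\label{decay}
\Lambda(t_0,t)\le-c(t-t_0)\qquad(t\ge t_0+T_0),
\end{equation}
so \eqref{rate} follows from \eqref{est}. For any initial time $s$, the function $\Lambda(s,\cdot)$ is locally bounded and eventually differs from $\Lambda(t_0,\cdot)$ by a constant. Thus $K_s=\sup_{t\ge s}[\Lambda(s,t)+c(t-s)]$ is finite. By \eqref{est}, Definition~\ref{stab} holds in the norm $|\cdot|_0$ with $b(\rho,T)=D^2\kappa e^{K_s}\rho e^{-cT}$. This proves (i).

In (ii), estimates \eqref{est}, \eqref{decay} and \eqref{short} allow the choice $b(\rho,T)=\big(D^2\kappa\rho+e^{cT_0}\omega(\rho)\big)e^{-cT}$ for every $t_0$. Conversely, if one $b$ serves for all $t_0$, we may assume by equivalence of norms that it does so in $|\cdot|_0$, and then $\omega=b(\cdot,0)$ satisfies \eqref{short}. Finally, if the supremum in (ii) is $K<\infty$, then \eqref{est} gives \eqref{short} with $\omega(\rho)=D^2\kappa e^K\rho$.
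\end{proof}

\begin{remark}
The Vitali--Carath\'eodory theorem serves only to admit a merely measurable rate $\alpha$. If $\alpha$ is PWC, as it is for staircase switching, one can take $a=\alpha+\eps$, since $a>\alpha(\tau)$ is used only to the right of $\tau$. The proof then consists of elementary calculus alone.
\end{remark}

\begin{remark}\label{jumps}
To see that all upward jumps of the norm must be listed, take $f=0$ on $C=\R$ and $|x|_t=e^{\lfloor t\rfloor-t}|x|$. These norms are uniformly equivalent and right differentiable in $t$ everywhere, hence right-regular in the sense of \citet{LD}, and $\nu_t(0)=-1$ for all $t$. With an empty list $\{\tilde t_j\}$, conditions \eqref{flow}, \eqref{jump} and \eqref{avg} would hold with $\alpha=-1$ and $c=1/2$, although all solutions are constant.
\end{remark}

\section{Staircase switching and uniformity in the initial time}

We now specialise to the main application of the theorem, in which each mode has its own norm.
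\begin{itemize}
\item[$\mathcal H_4$:] $\chi(t)=r(t)=\xi_i$ on $[\tilde t_i,\tilde t_{i+1})$, where $0=\tilde t_0<\tilde t_1<\cdots$ and $\tilde t_i\to\infty$.
\end{itemize}
On $[\tilde t_i,\tilde t_{i+1})$, the switched measure $\nu_t$ is the ordinary matrix measure $\mu_{\xi_i}$ of the norm $|\cdot|_{\xi_i}$ attached to mode $\xi_i$. In this setting a lower bound on the rates is enough to ensure \eqref{short}.

\begin{corollary}\label{cor}
Suppose that $\mathcal H_{1,2,3,4}$ hold and that, for all $i\ge0$ and $x\in C$,
\[
\mu_{\xi_i}(J(x,\xi_i))\le\alpha_i,\qquad|\cdot|_{\xi_{i+1}}\le\beta_{i+1}|\cdot|_{\xi_i}.
\]
Let $\alpha=\alpha_i$ on $[\tilde t_i,\tilde t_{i+1})$. If \eqref{avg} holds for some $t_0$, then \eqref{sys} is $\delta$EAS in $C$. If \eqref{avg} holds for all $t_0$ with the same $c$ and $T_0$, and $\underline\alpha=\inf_i\alpha_i>-\infty$, then \eqref{sys} is $\delta$UEAS in $C$.
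\end{corollary}

\begin{proof}
The first assertion is Theorem~\ref{main}(i). For the second, let $P$ be the product of the $\beta_j$ with $t<\tilde t_j\le t+T_0$. Then $|\cdot|_t\le D|\cdot|_{t+T_0}\le DP|\cdot|_t$, so $P\ge1/D$ and $\Lambda(t,t+T_0)\ge\underline\alpha T_0-\log D$. By \eqref{decay}, for all $t\ge t_0$,
\[
\Lambda(t_0,t)=\Lambda(t_0,t+T_0)-\Lambda(t,t+T_0)\le\log D-\underline\alpha T_0 ,
\]
and Theorem~\ref{main}(ii) applies.
\end{proof}

The lower bound holds whenever there are finitely many modes with one rate each. The next example shows that it cannot simply be dropped, and hence that \eqref{short} does not follow from the other assumptions of Theorem~\ref{main}(ii).

\begin{example}\label{ex}
Take $C=[0,1]$, the absolute value as the norm at all times, $\beta_j=1$, and
\[
f(x,r)=rx-\max(r,0)\,x^2 .
\]
The set $C$ is convex and forward-invariant. On it $|f|\le|r|$ and $J\le r$, so we may take $\alpha=r$. For $k=0,1,2,\dots$, let $r+1$ take the values $-k,\,k,\,-k$ on the three successive unit intervals of the block $[3k,3k+3)$.

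The integral of $r+1$ over any initial or final part of a block is nonpositive. Every interval of length $T>3$ is a disjoint union of such parts, so the integral of $\alpha$ over it is at most $-T$. Thus all hypotheses of \citet[Theorem~1]{LD} are met, and \eqref{avg} holds for every $t_0$ with $c=1/2$ and $T_0=3$.

However, for $k\ge2$ the system on $[3k+1,3k+2)$ is $\dot x=(k-1)x(1-x)$. In one unit of time it carries $x_k=1/(1+e^{k-1})$ to $1/2$, while $0$ stays fixed. A function $b$ independent of $t_0$ would satisfy $1/2\le b(x_k,1)$ for all $k\ge2$, which is impossible since $x_k\to0$. The system is therefore $\delta$EAS and satisfies \eqref{rate} for all $t_0$, but it is not $\delta$UEAS.
\end{example}

\section{Conclusions}

We have derived the multiple-norm contraction criterion of Lu and di Bernardo from one barrier comparison and the triangle inequality, without differentiating the flow. Under $\mathcal H_{1,2,3}$, the argument covers nonconvex reachable sets, locally integrable rates and norms that both drift and jump, and it gives the original convergence estimate. Uniformity in the initial time requires, in addition, control of short transients. For staircase switching with rates bounded below, this control follows from the uniform averaged condition itself.

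\begin{thebibliography}{99}

\bibitem[Angeli(2002)]{Angeli}
Angeli, D. (2002). A Lyapunov approach to incremental stability properties. \emph{IEEE Transactions on Automatic Control}, 47, 410--421.

\bibitem[Baum et~al.(2025)]{Baum}
Baum, E., Liu, Z., Qin, Y., \& Stursberg, O. (2025). Using seminorms to analyze contraction of switched systems with only non-contracting modes. arXiv:2512.16338.

\bibitem[Ciesielski \& Jasinski(2016)]{CJ}
Ciesielski, K.~C., \& Jasinski, J. (2016). On fixed points of locally and pointwise contracting maps. \emph{Topology and its Applications}, 204, 70--78.

\bibitem[Coppel(1965)]{Coppel}
Coppel, W.~A. (1965). \emph{Stability and Asymptotic Behavior of Differential Equations}. Heath.

\bibitem[Davydov et~al.(2022)]{DJB}
Davydov, A., Jafarpour, S., \& Bullo, F. (2022). Non-Euclidean contraction theory for robust nonlinear stability. \emph{IEEE Transactions on Automatic Control}, 67. arXiv:2103.12263.

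\bibitem[di~Bernardo et~al.(2014)]{DLR}
di Bernardo, M., Liuzza, D., \& Russo, G. (2014). Contraction analysis for a class of nondifferentiable systems with applications to stability and network synchronization. \emph{SIAM Journal on Control and Optimization}, 52, 3203--3227.

\bibitem[Hu \& Kirk(1978)]{HK}
Hu, T., \& Kirk, W.~A. (1978). Local contractions in metric spaces. \emph{Proceedings of the American Mathematical Society}, 68, 121--124.

\bibitem[Lewis(1949)]{Lewis}
Lewis, D.~C. (1949). Metric properties of differential equations. \emph{American Journal of Mathematics}, 71, 294--312.

\bibitem[Lohmiller \& Slotine(1998)]{LS}
Lohmiller, W., \& Slotine, J.-J.~E. (1998). On contraction analysis for non-linear systems. \emph{Automatica}, 34, 683--696.

\bibitem[Lu \& di~Bernardo(2016)]{LD}
Lu, W., \& di Bernardo, M. (2016). Contraction and incremental stability of switched Carath\'eodory systems using multiple norms. \emph{Automatica}, 70, 1--8. arXiv:1502.06098.

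\bibitem[Rudin(1987)]{Rudin}
Rudin, W. (1987). \emph{Real and Complex Analysis} (3rd ed.). McGraw-Hill.

\bibitem[Russo et~al.(2010)]{RDS}
Russo, G., di Bernardo, M., \& Sontag, E.~D. (2010). Global entrainment of transcriptional systems to periodic inputs. \emph{PLoS Computational Biology}, 6, e1000739.

\bibitem[Stiefenhofer(2025)]{Stiefenhofer}
Stiefenhofer, P. (2025). A spectral contraction framework for periodic solutions in nonsmooth dynamical systems. arXiv:2507.06408.

\bibitem[Walter(1970)]{Walter}
Walter, W. (1970). \emph{Differential and Integral Inequalities}. Springer.

\bibitem[Yin et~al.(2023)]{Yin}
Yin, H., Jayawardhana, B., \& Trenn, S. (2023). On contraction analysis of switched systems with mixed contracting-noncontracting modes via mode-dependent average dwell time. \emph{IEEE Transactions on Automatic Control}, 68.

\end{thebibliography}

\end{document}
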